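# Adaptivity Is Free at Almost Every Parameter of a Generalized Linear Model, with Applications to Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood ratio-based confidence sequences (CSs) for adaptively sampled generalized linear models (GLMs) have radius of order $d\log t$, which is unavoidable in the worst case. We show that, for *any* sampling policy, this worst case occurs only on a null set of parameters. Our main tool is a CS of radius $O(d+\log\log t+\log\frac1\delta)$ that is valid outside an exponentially small fraction of the parameter set. At almost every parameter, with no stability or excitation-rate condition, we obtain the law of the iterated logarithm with its classical constant, a pathwise form of Wilks' theorem, and the estimation rate $\sqrt{\log\log\lambda_{\min}/\lambda_{\min}}$ in place of Lai and Wei's $\sqrt{\log\lambda_{\max}/\lambda_{\min}}$. We then measure the exceptional set. For the worst policy, the parameters at which Wilks' statistic reaches $\alpha\log t$ have Hausdorff codimension between $\alpha$ and $\frac{d}{d-1}\alpha$. The latter value is exact for $d=2$ and in every dimension where the Kakeya maximal conjecture holds. As an application, `OFUGLB` can be run with radius $(1+\varepsilon)\log\log t$, which improves its regret guarantee at almost every parameter.

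## 1 Introduction

In bandits, adaptive trials and feedback control, a learner must quantify its uncertainty about a parameter $\theta_\star\in\mathbb R^d$ from data that it chose to collect. A standard tool is the log-likelihood ratio $\Lambda_t$ between the maximum likelihood estimator (MLE) and $\theta_\star$. For i.i.d. data, $2\Lambda_t$ is asymptotically $\chi^2_d$, and the largest excursions of $\Lambda_t$ have size $\log\log t$.

The theory for adaptive data is much weaker. Lee, Yun and Jun (2024) proved for every GLM that, with probability $1-\delta$, $\Lambda_t\le\log\frac1\delta+d\log(e\vee 2eSL_t/d)$ for all $t$. Here $S$ bounds the parameter norm and $L_t$ is a Lipschitz constant of the loss. The growth $d\log t$ is exponentially larger than the classical one, yet it cannot be removed (Lai and Wei, 1982; Lattimore, 2023). Classical behavior is usually recovered by assuming that the design is well conditioned or stable. Such assumptions must be checked for each algorithm, and they can fail (Zhang, Janson and Murphy, 2020).

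The lower bounds exhibit a policy and some parameters at which it misleads the likelihood. We ask *at how many parameters a single policy can do so*.

**Contributions.** First, we replace $d\log(SL_t/d)$ by $d+\log\log(SL_t)$ for most parameters, under every policy and every concave log-likelihood (Theorem 3.1). This yields three classical limit theorems at Lebesgue-almost every parameter (Theorem 3.2). The proof restarts the uniform-prior argument of Lee et al. (2024) each time the peak of the posterior grows by a factor of $e$.

Second, we bound the Hausdorff dimension of the exceptional set from both sides (Theorem 4.1). The bounds match for $d=2$. For $d\ge3$, they determine the codimension up to a factor $\frac d{d-1}$, and they match under the Kakeya maximal conjecture.

Third, we show that `OFUGLB` with an iterated-logarithm radius has almost-sure regret $O(\sqrt{dT\log T\log\log T/\kappa_\star})$ at almost every parameter (Theorem 5.1).

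## 2 Problem Setting

Given a covariate $x$, the response $r$ has density
$$\exp\Big(\frac{r\langle x,\theta_\star\rangle-m(\langle x,\theta_\star\rangle)}{g}\Big)$$
with respect to a base measure. The dispersion $g>0$ is known, and $\mu=m'$.

**Assumption 1.** $\theta_\star\in\Theta$, a compact convex set with nonempty interior, contained in the centered ball of radius $S$ in $\mathbb R^d$.

**Assumption 2.** All covariates satisfy $\|x\|\le1$.

**Assumption 3.** The exponential family is defined, with $m''>0$, on an open interval containing $[-S,S]$.

A **policy** chooses $x_t$ as a measurable function of $r_1,\dots,r_{t-1}$ and a seed $\omega$ whose law does not depend on $\theta_\star$. The seed contains all randomization and exogenous contexts. Thus a policy is arbitrary, except that it learns about $\theta_\star$ only through the responses.

Let $\mathcal F_t=\sigma(\omega,r_1,\dots,r_t)$. We write $\mathbb P_\theta$ for the law of the data when $\theta_\star=\theta$, and $\mathbb P$ for the joint law when $\theta_\star\sim\mathrm{Unif}(\Theta)$. Define
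$$\mathcal L_t(\theta)=\sum_{s\le t}\frac{m(\langle x_s,\theta\rangle)-r_s\langle x_s,\theta\rangle}{g},\qquad \hat\theta_t\in\arg\min_\Theta\mathcal L_t,\qquad \Lambda_t(\theta)=\mathcal L_t(\theta)-\mathcal L_t(\hat\theta_t).$$
Let $V_t=\sum_{s\le t}x_sx_s^\top$ and $\lambda_t=\lambda_{\min}(V_t)$. Let $L_t$ be a common Lipschitz constant of $\mathcal L_1,\dots,\mathcal L_t$ on $\Theta$. We write $|U|$ for the volume of a set $U$. Constants $c,C>0$ may depend on the model, on $\Theta$ and on other fixed quantities, but not on time.

Fix $0<c_-\le c_+$ with $c_-\le m''/g\le c_+$ on a neighborhood of $[-S,S]$. Smoothness of $m$ and first-order optimality of $\hat\theta_t$ give, for $\theta,\theta'\in\Theta$,
$$c_-V_t\preceq\nabla^2\mathcal L_t(\theta)\preceq c_+V_t,\qquad \nabla^2\mathcal L_t(\theta)\preceq e^{C\|\theta-\theta'\|}\nabla^2\mathcal L_t(\theta'),\qquad \Lambda_t(\theta)\ge\tfrac{c_-}2\|\theta-\hat\theta_t\|_{V_t}^2.\tag{1}$$

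## 3 An Iterated-Logarithm Confidence Sequence for GLMs

We treat $\theta_\star$ and its linear functionals together. Fix a $k\times d$ matrix $A$ of rank $k$. Let $f_t$ be the density of $A\theta$ when $\theta$ has density proportional to $e^{-\mathcal L_t}$ on $\Theta$, and set
$$D_t(\phi)=\log\frac{\sup f_t}{f_t(\phi)},\qquad J_t=\max_{0\le s\le t}\log\frac{\sup f_s}{\sup f_0}.$$
For $A=I$ we have $D_t=\Lambda_t$, so the sublevel sets of $D_t$ are the usual likelihood ratio-based confidence sets.

> **Theorem 3.1 (Unified CS at typical parameters).** For every policy and $\delta\in(0,1)$,
> $$\frac1{|\Theta|}\int_\Theta\mathbb P_\theta\big(\exists t:\ D_t(A\theta)>\beta_t(\delta)\big)\,d\theta\le\delta,$$
> where
> $$\beta_t(\delta)=k+2+\sqrt{2(k+1)y_t}+y_t,\qquad y_t=\log\frac{(J_t+4)\log^2(J_t+4)}\delta .$$
> Moreover, $J_t\le d\log(e\vee 2eSL_t/d)$.

For $A=I$, the radius is $O(d+\log\log(e+SL_t)+\log\frac1\delta)$, with an absolute constant. Three consequences are immediate.

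- **Most parameters.** By Markov's inequality, the radius $\beta_t(\delta\varepsilon)$ has frequentist time-uniform coverage $1-\delta$ outside a set of volume $\varepsilon|\Theta|$. For $A=I$, taking $\varepsilon=e^{-d}$ costs only a constant factor.
- **Perturbed parameters.** Let an adversary choose both the policy and $\theta_0\in\Theta$, and draw $\theta_\star$ uniformly from $(1-\sigma)\theta_0+\sigma\Theta$, where $\sigma\in(0,1]$. Then $\beta_t(\delta\sigma^d)$ has coverage $1-\delta$. The extra cost $O(d\log\frac1\sigma)$ does not grow with time.
- **Contrasts.** For $k=1$, the dimension enters only through $\log J_t$.

**Remark 1 (Generality).** The proof uses only that the conditional log-likelihoods are continuous and concave on $\Theta$. It therefore also covers unbounded covariates, multinomial and probit models, and Gaussian autoregressions under feedback.

### 3.1 Classical Limit Theorems at Almost Every Parameter

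Let $Z_t=B_t(\hat\theta_t-\theta_\star)$, where $B_t$ is any $\mathcal F_t$-measurable square matrix with $B_t^\top B_t=\nabla^2\mathcal L_t(\hat\theta_t)$. Call stopping times $\sigma_1\le\sigma_2\le\cdots$ **geometric** if, for some $q>1$, we have $V_{\sigma_1}\succ0$ and $V_{\sigma_{j+1}}\succeq qV_{\sigma_j}$ whenever these times are finite. They can be chosen to be finite on the whole event $\{\lambda_t\to\infty\}$.

> **Theorem 3.2.** Fix any policy and any geometric stopping times. For Lebesgue-almost every $\theta_\star\in\Theta$, the following hold $\mathbb P_{\theta_\star}$-almost surely.
>
> **(a) Iterated logarithm.** We always have $\limsup_t\Lambda_t(\theta_\star)/\log\log t\le1$. If $\operatorname{tr}V_t\to\infty$ almost surely, then
> $$\limsup_{t\to\infty}\frac{\Lambda_t(\theta_\star)}{\log\log\operatorname{tr}V_t}=1.$$
> **(b) Estimation rate.** On $\{\lambda_t\to\infty\}$, we have $\|\hat\theta_t-\theta_\star\|=O\big(\sqrt{\log\log\lambda_t/\lambda_t}\big)$.
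>
> **(c) Pathwise Wilks theorem.** On the event that all $\sigma_j$ are finite, the empirical distribution of $(Z_{\sigma_j})_{j\le n}$ converges weakly to $N(0,I_d)$. That of $(2\Lambda_{\sigma_j}(\theta_\star))_{j\le n}$ converges weakly to $\chi^2_d$.

The proof is in Appendix A. By (c), along a single run of an arbitrary algorithm, the textbook 95% likelihood ratio region contains $\theta_\star$ at a limiting fraction of exactly 95% of the times $\sigma_j$. A suitable choice of $B_t$ gives the same conclusion for the Wald interval of any contrast. Some averaging is necessary, since Theorem 4.1 shows that ordinary convergence in distribution can fail almost everywhere.

**Comparisons to Prior Works.** Table 1 compares Theorem 3.2 with guarantees that hold at every parameter.

| | Every parameter | Almost every parameter (this work) |
|---|---|---|
| Growth of $\Lambda_t$ | $O(d\log t)$ (Lee et al., 2024) | $(1+o(1))\log\log t$ |
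| Squared error | $\log\lambda_{\max}(V_t)/\lambda_t$ (Lai and Wei, 1982; Chen, Hu and Ying, 1999) | $\log\log\lambda_t/\lambda_t$ |
| Condition for consistency | $\log\lambda_{\max}(V_t)=o(\lambda_t)$ | $\lambda_t\to\infty$ |
| Condition for normal limits | stability of $V_t$ (Lai and Wei, 1982) | $\lambda_t\to\infty$, in the pathwise sense |

*Table 1: Guarantees under adaptive sampling.*

Later mixture-based CSs (Clerico et al., 2025; Kirschner et al., 2025) are valid at every parameter, so they remain subject to the worst-case lower bounds. Whitehouse, Wu and Ramdas (2023) obtain an iterated logarithm plus $d$ times the logarithm of the condition number of $V_t$. For bandit designs, that second term can be of order $d\log t$. Chardon, Pathak and Zhivotovskiy (2026) show that logistic regression has a logarithmic worst case even for fixed designs.

The closest work is the *Bayesian embedding* of adaptive control (Sternby, 1977; Rootzén and Sternby, 1984; Kumar, 1990), which goes back to Doob's consistency theorem. It shows that least squares with Gaussian noise is consistent at almost every parameter once $\lambda_t\to\infty$. Nassiri-Toussi and Ren (1994) showed that the exceptional set can be nonempty. We borrow the passage from a prior to almost every parameter from this literature. Woodroofe (1989) derived expansions for sequential designs that hold after averaging over the parameter. Part (c) instead fixes the parameter and averages along the path, as in almost sure central limit theorems (Brosamler, 1988).

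### 3.2 Proof of Theorem 3.1 – Restarting the Uniform Prior

The first lemma is a known form of concentration of information (see Fradelizi, Madiman and Wang, 2016). We include its short proof.

**Lemma 3.1.** Let $f$ be a log-concave density on $\mathbb R^k$, let $D=\log(\sup f/f)$, and let $\phi\sim f$. Then $\mathbb Ee^{aD(\phi)}\le(1-a)^{-k}$ for $a\in(0,1)$, and $\mathbb ED(\phi)\le k$.

*Proof.* Convexity gives $D(a\phi_0+(1-a)\phi)\le aD(\phi_0)+(1-a)D(\phi)$. A change of variables then yields
$$\int e^{-(1-a)D}\le e^{aD(\phi_0)}(1-a)^{-k}\int e^{-D}.$$
Let $D(\phi_0)\downarrow0$ for the first claim, and then $a\downarrow0$ for the second. ∎

We work under $\mathbb P$ and put $\phi_\star=A\theta_\star$. The policy does not depend on $\theta_\star$, so $f_t$ is the conditional density of $\phi_\star$ given $\mathcal F_t$. The same holds at any stopping time, on the event that it is finite. By Prékopa's theorem, $f_t$ is log-concave. It is positive on the interior of $A\Theta$.

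The second ingredient is the prior-posterior ratio martingale (Waudby-Smith and Ramdas, 2020).

**Lemma 3.2.** $1/f_t(\phi_\star)$ is a martingale for $\mathcal G_t=\mathcal F_t\vee\sigma(\phi_\star)$.

*Proof.* Take $B\in\mathcal F_t$, a bounded measurable $h$, and $s\ge t$. Conditioning on $\mathcal F_s$ gives $\mathbb E[\mathbf 1_Bh(\phi_\star)/f_s(\phi_\star)]=\mathbb P(B)\int_{A\Theta}h$, which does not depend on $s$. ∎

For $j\ge0$, define the stopping time $\tau_j=\inf\{t\ge0:J_t\ge j\}$. On $\{\tau_j<\infty\}$, let
$$R_j=\sup_{t\ge\tau_j}\log\frac{f_{\tau_j}(\phi_\star)}{f_t(\phi_\star)}.$$
If $\lfloor J_t\rfloor=j$, then $\tau_j\le t$ and $\sup f_t\le e\sup f_{\tau_j}$. This and Ville's inequality give, respectively,
$$D_t(\phi_\star)\le1+D_{\tau_j}(\phi_\star)+R_j,\qquad \mathbb P(R_j>v\mid\mathcal G_{\tau_j})\le e^{-v}.\tag{2}$$

Let $Y_j=D_{\tau_j}(\phi_\star)+R_j$ if $\tau_j<\infty$, and $Y_j=0$ otherwise. By (2), $\mathbb E[e^{aR_j}\mid\mathcal G_{\tau_j}]\le(1-a)^{-1}$. Applying Lemma 3.1 conditionally on $\mathcal F_{\tau_j}$ gives
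$$\log\mathbb Ee^{aY_j}\le-(k+1)\log(1-a)\le(k+1)\Big(a+\frac{a^2}{2(1-a)}\Big).$$
The sub-gamma Chernoff bound yields
$$\mathbb P\big(Y_j>k+1+\sqrt{2(k+1)y}+y\big)\le e^{-y}.$$
Take $e^{-y}=\delta/((j+4)\log^2(j+4))$. These probabilities sum to at most $\delta/\log3<\delta$, so (2) proves the coverage claim.

Finally, we bound $J_t$ by the shrinkage argument of Lee et al. (2024). For $s\le t$ and $c\in(0,1]$, we have $\Lambda_s\le2SL_tc$ on $(1-c)\hat\theta_s+c\Theta$, a set of volume $c^d|\Theta|$. So the posterior density of $\theta$ is at most $c^{-d}e^{2SL_tc}$ times the prior density. The same bound passes to the marginals. Choose $c=1\wedge\frac d{2SL_t}$. ∎

### 3.3 Intuitions Behind the Proof

For $A=I$,
$$\Lambda_t(\theta_\star)=\log\frac{\sup f_t}{\sup f_0}-\log\frac{f_t(\theta_\star)}{f_0(\theta_\star)}.$$
In effect, Lee et al. (2024) bound the first term by $O(d\log t)$ and use Ville's inequality to show that the second logarithm is never very negative. At a typical parameter, however, the two logarithms grow together. Lemma 3.1 shows that they cancel up to $O(d)$ at every stopping time. Ville's inequality is then needed only between consecutive $\tau_j$. There are $O(d\log t)$ such stages, and a union bound over them costs an iterated logarithm.

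## 4 The Size of the Exceptional Set

For a policy and $\alpha>0$, define
$$E_\alpha=\Big\{\theta\in\Theta:\ \mathbb P_\theta\Big(\limsup_{t\to\infty}\frac{2\Lambda_t(\theta)}{\log t}\ge\alpha\Big)>0\Big\}.$$

The sharp upper bound involves the Nikodym maximal function. Let $\mathcal N_\rho h(y)$ be the supremum of the averages of $|h|$ over cylinders centered at $y$ with half-length $1$ and radius $\rho\le1$. Consider the estimate
$$\|\mathcal N_\rho h\|_{L^d(\mathbb R^d)}\le C_\varepsilon\rho^{-\varepsilon}\|h\|_{L^d(\mathbb R^d)}\quad\text{for all }\varepsilon>0.\tag{N}$$
For $d=2$, this is a theorem of Córdoba (1977). In general, it is equivalent to the Kakeya maximal conjecture in $\mathbb R^d$ (Tao, 1999).

> **Theorem 4.1 (Dimension of the exceptional set).** Let $d\ge2$, and consider any GLM satisfying Assumptions 1–3.
>
> **(a)** For every policy and $\alpha\in(0,d-1]$, we have $\dim_HE_\alpha\le d-\alpha$.
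>
> **(b)** If (N) holds, in particular if $d=2$, this improves to $\dim_HE_\alpha\le d-\frac d{d-1}\alpha$.
>
> **(c)** There is one policy for which $\dim_HE_\alpha\ge d-\frac d{d-1}\alpha$ for all $\alpha\in(0,d-1]$. For this policy, $E_{d-1}$ contains a dense $G_\delta$ subset of $\Theta$. Moreover, for almost every $\theta$, the sequence $(\Lambda_t(\theta))_t$ is not tight under $\mathbb P_\theta$.

Thus the null set in Theorem 3.2 can have full dimension and be generic in the sense of Baire. In the plane, the largest possible dimension of $E_\alpha$ is exactly $2-2\alpha$.

### 4.1 Proof Sketch of Theorem 4.1

In $T$ rounds, parameters at distance $T^{-1/2}$ cannot be reliably distinguished. Hence each bad parameter is surrounded by a ball of bad parameters. The argument of Theorem 3.1 bounds the volume of the union $U$ of these balls, which gives (a).

For (b), we replace the uniform prior by one adapted to $U$. The likelihood can be misled at points of $U$ only when a confidence set meets $U$. Confidence sets are convex, but the policy controls their shape and orientation. The appropriate prior is therefore a maximal function of $\mathbf 1_U$ over convex sets, and (N) bounds its total mass.

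For (c), the policy alternates between two phases. It first rounds its estimate to a grid point $\zeta$. It then samples only orthogonally to the Newton step from $\zeta$, so that noise accumulates without being corrected. This misleads the likelihood whenever $\theta_\star$ is unusually close to the grid. Using feedback to accumulate noise is the idea behind the examples of Lai and Wei (1982) and Lattimore (2023). The full proof is in Appendix B.

## 5 `OFUGLB` with an Iterated-Logarithm Radius

Consider a generalized linear bandit whose nonempty compact arm-sets $\mathcal X_t$ may depend on the seed and the past, but not otherwise on $\theta_\star$. Let $x_{t,\star}$ be an optimal arm, and define
$$\mathrm{Reg}(T)=\sum_{t\le T}\big[\mu(\langle x_{t,\star},\theta_\star\rangle)-\mu(\langle x_t,\theta_\star\rangle)\big],\qquad \frac1{\kappa_\star(T)}=\frac1T\sum_{t\le T}\dot\mu(\langle x_{t,\star},\theta_\star\rangle).$$
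Fix $\varepsilon>0$. We run `OFUGLB` (Lee et al., 2024), changing only its radius:
$$b_t=(1+\varepsilon)\log\log(t+3),\qquad\mathcal C_t=\{\theta\in\Theta:\Lambda_{t-1}(\theta)\le b_t\},\qquad(x_t,\theta_t)\in\operatorname*{arg\,max}_{x\in\mathcal X_t,\,\theta\in\mathcal C_t}\langle x,\theta\rangle .$$

> **Theorem 5.1.** For almost every $\theta_\star\in\Theta$, $\mathbb P_{\theta_\star}$-almost surely,
> $$\mathrm{Reg}(T)\le(1+o(1))\sqrt{\frac{8(1+\varepsilon)\,g\,d\,T\log T\log\log T}{\kappa_\star(T)}}.$$

The proof is in Appendix C. The leading term of Lee et al. (2024, Theorem 4.1) has order $d\sqrt{gT/\kappa_\star(T)}\log T$, which is larger by a factor of $\sqrt{d\log T/\log\log T}$. Their bound is nonasymptotic and holds at every parameter, whereas Theorem 5.1 is asymptotic and excludes a null set.

## 6 Conclusion

Under any sampling policy, the likelihood of a GLM obeys the classical pathwise limit laws at almost every parameter. The logarithmic price of adaptivity is paid only on sets of positive codimension, and the codimension grows linearly with the price. These sets depend on the policy, and the results require a correctly specified likelihood. We leave open whether Theorem 4.1(b) can be proved for $d\ge3$ without the maximal estimate (N).

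## Appendix A. Proof of Theorem 3.2 – Limit Theorems

By Fubini's theorem, a $\mathbb P$-almost sure statement holds $\mathbb P_\theta$-almost surely for almost every $\theta$. We may assume that $\theta_\star$ is interior to $\Theta$. Under $\mathbb P_{\theta_\star}$, the score $\nabla\mathcal L_t(\theta_\star)$ is a martingale with predictable covariation $\nabla^2\mathcal L_t(\theta_\star)$.

### A.1 Part (a)

**Upper bound.** The martingale strong law gives $\|\nabla\mathcal L_t(\theta_\star)\|=O(1+\operatorname{tr}V_t)$. By (1), we may therefore take $L_t=O(1+\operatorname{tr}V_t)$, so $J_t=O(\log(e+\operatorname{tr}V_t))$.

By Theorem 3.1, there is almost surely a $\delta>0$ with $\Lambda_t(\theta_\star)\le\beta_t(\delta)$ for all $t$. Hence, for every $\eta>0$,
$$\Lambda_t(\theta_\star)\le(1+\eta)\log\log(e+\operatorname{tr}V_t)+O(1).$$
Since $\operatorname{tr}V_t\le t$, both upper bounds follow.

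**Lower bound.** Fix $\theta_\star$ and draw an independent, uniformly distributed unit vector $v$. Put
$$M_t=-\langle v,\nabla\mathcal L_t(\theta_\star)\rangle,\qquad I_t=v^\top\nabla^2\mathcal L_t(\theta_\star)v.$$
Let $u_j$ be a top unit eigenvector of $V_t$ at the first time that $\operatorname{tr}V_t\ge2^j$. By Borel–Cantelli, $|\langle v,u_j\rangle|\ge j^{-2}$ eventually. Then $I_t\ge c_-2^j/(dj^4)$ whenever $\operatorname{tr}V_t\ge2^j$. Also $I_t\le c_+\operatorname{tr}V_t$. Thus $I_t\to\infty$ and $\log\log I_t\sim\log\log\operatorname{tr}V_t$.

We use the following theorem of Stout (1970). Suppose a martingale has predictable variation $s_t^2\to\infty$ and increments bounded by $K_ts_t/\sqrt{\log\log(e^e\vee s_t^2)}$, for a predictable $K_t\to0$. Then its ratio to $\sqrt{2s_t^2\log\log s_t^2}$ has limit superior $1$ almost surely.

To apply it, set an increment of $M_t$ to zero when its size exceeds $(1+I_t)^{1/3}$, and recenter. The increments have conditional fourth moments at most $C\,\Delta I_t$, where $\Delta I_t=I_t-I_{t-1}$. So the conditional probabilities of truncation sum to at most $C\sum_t\Delta I_t(1+I_t)^{-4/3}<\infty$, and truncation occurs finitely often. By the same moment bound, the cumulative changes in mean and variance are $O(\log I_t)$ and $O(I_t^{1/3})$. Therefore
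$$\limsup_t \frac{M_t}{\sqrt{2I_t\log\log I_t}}=1.$$

Finally, $h_t=M_t/I_t\to0$ by the strong law. Taylor's theorem and (1) give
$$\Lambda_t(\theta_\star)\ge\mathcal L_t(\theta_\star)-\mathcal L_t(\theta_\star+h_tv)=(1+o(1))\frac{M_t^2}{2I_t}.\qquad∎$$

### A.2 Part (b)

Work under $\mathbb P$. Let $\nu_j=\inf\{t:\lambda_t\ge2^j\}$ and
$$\Phi_j=\exp\big(\tfrac{c_-}4\,2^j\|\theta_\star-\hat\theta_{\nu_j}\|^2\big)\mathbf 1\{\nu_j<\infty\}.$$
By (1) and Lemma 3.1 with $a=\frac12$, we have $\mathbb E\Phi_j\le2^d$. Markov's inequality, Doob's maximal inequality and Borel–Cantelli show that, for all large $j$,
$$\Phi_j\le j^2\qquad\text{and}\qquad\sup_t\mathbb E[\Phi_j\mid\mathcal F_t]\le j^2.$$

Let $\bar\theta_t=\mathbb E[\theta_\star\mid\mathcal F_t]$ and $\nu_j\le t<\nu_{j+1}$. The last display and Jensen's inequality bound both $\|\theta_\star-\hat\theta_{\nu_j}\|^2$ and $\|\bar\theta_t-\hat\theta_{\nu_j}\|^2$ by $8\log j/(c_-2^j)$. By (1) and Lemma 3.1, we also have $\|\hat\theta_t-\bar\theta_t\|^2\le2d/(c_-\lambda_t)$. Since $2^j\le\lambda_t<2^{j+1}$, the triangle inequality proves the claim. ∎

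### A.3 Part (c)

Work under $\mathbb P$. Fix a $1$-Lipschitz function $h:\mathbb R^d\to[-1,1]$ and define
$$\xi_j=\big(h(Z_{\sigma_j})-\mathbb E[h(Z_{\sigma_j})\mid\mathcal F_{\sigma_j}]\big)\mathbf 1\{\sigma_j<\infty\}.$$

**Decorrelation.** Let $j<l$. On $\{\sigma_l<\infty\}$, the vector $B_{\sigma_j}(\hat\theta_{\sigma_j}-\hat\theta_{\sigma_l})$ is $\mathcal F_{\sigma_l}$-measurable. By (1), its squared distance from $Z_{\sigma_j}$ is
$$\|B_{\sigma_j}(\hat\theta_{\sigma_l}-\theta_\star)\|^2\le Cq^{-(l-j)}\Lambda_{\sigma_l}(\theta_\star).$$
Since $\mathbb E[\xi_l\mid\mathcal F_{\sigma_l}]=0$, Lemma 3.1 gives $|\mathbb E\xi_j\xi_l|\le Cq^{-(l-j)/2}$. Hence $\mathbb E(\sum_{j\le n}\xi_j)^2=O(n)$. By Chebyshev's inequality and Borel–Cantelli, $n^{-1}\sum_{j\le n}\xi_j\to0$ almost surely along perfect squares. As $|\xi_j|\le2$, it converges along all $n$.

**The conditional means.** Suppose all $\sigma_j$ are finite. Then $\lambda_t\to\infty$, and (b) gives $\hat\theta_t\to\theta_\star$. In particular, $\nabla\mathcal L_t(\hat\theta_t)=0$ eventually. The conditional density of $Z_t$ is proportional to
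$$\exp\big(-\Lambda_t(\hat\theta_t-B_t^{-1}z)\big)\,\mathbf 1\{\hat\theta_t-B_t^{-1}z\in\Theta\}.$$
By (1), this converges pointwise to $e^{-\|z\|^2/2}$ and is dominated by $e^{-c\|z\|^2}$. Thus $\mathbb E[h(Z_{\sigma_j})\mid\mathcal F_{\sigma_j}]$ converges to the standard Gaussian mean of $h$.

Applying both steps to a countable convergence-determining family of $h$ proves the Gaussian limit. The $\chi^2_d$ limit follows because $2\Lambda_t(\theta_\star)=(1+o(1))\|Z_t\|^2$ by (1). ∎

## Appendix B. Proof of Theorem 4.1 – The Exceptional Set

Throughout, $A=I$ and $p_T(\theta,u)=\mathbb P_\theta(\max_{t\le T}\Lambda_t(\theta)>u)$.

### B.1 A Tail Bound Adapted to a Set

Let $U\subseteq\Theta$ be measurable. Call a measurable $w\ge0$ a **$T$-majorant** of $U$ if $w(y)\ge|U\cap K|/|K|$ for every convex $K\subseteq\Theta$ that contains $y$ and some ball of radius $T^{-3}$. The constant $1$ is always a $T$-majorant.

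**Lemma B.1.** For large $T$, any $T$-majorant $w$ of $U$, and all $u\ge1$ and $v\ge0$,
$$\int_Up_T(\theta,u+v+1)\,d\theta\le C\log T\Big(u^de^{-u}\int_\Theta w+|U|\big(e^{-v}+T^{-1}\big)\Big).$$

*Proof.* Take $L_t=\sum_{s\le t}(|r_s|+\max_{[-S,S]}|\mu|)/g$. Then $\mathbb P_\theta(L_T>T^2)\le C/T$ for all $\theta$. On $\{L_T\le T^2\}$ we have $J_T\le C\log T$, so only $O(\log T)$ stages occur. By (2), it suffices to prove, for each $\tau=\tau_j$ and $B=\{\tau\le T,\ L_\tau\le T^2\}$, that
$$\int_U\mathbb P_\theta\big(B,\ \Lambda_\tau(\theta)>u\big)\,d\theta\le Cu^de^{-u}\int_\Theta w.\tag{3}$$

Fix an outcome in $B$, and let $K_a=\{\theta\in\Theta:\Lambda_\tau(\theta)\le a\}$. The set $K_1$ contains $\hat\theta_\tau+(\Theta-\hat\theta_\tau)/(2ST^2)$, and hence a ball of radius $T^{-3}$. For $a\ge1$, shrinking $K_a$ toward $\hat\theta_\tau$ shows that $|K_a|\le a^d|K_1|$. Averaging the majorant property of $K_a$ over $y\in K_1$ gives
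$$|U\cap K_a|\le a^d\int_{K_1}w\le e\,a^d\int_\Theta e^{-\Lambda_\tau}w .$$
Summing over the shells $K_a\setminus K_{a-1}$ for $a=u+1,u+2,\dots$, we obtain
$$\int_Ue^{-\Lambda_\tau}\mathbf 1\{\Lambda_\tau>u\}\le Cu^de^{-u}\int_\Theta e^{-\Lambda_\tau}w .$$

On $\mathcal F_\tau$ restricted to $B$, the measure $e^{\Lambda_\tau(\theta)}d\mathbb P_\theta$ does not depend on $\theta$. Integrate the last display against this measure. The left side becomes the left side of (3). The integral on the right becomes $\int_\Theta w(y)\mathbb P_y(B)\,dy\le\int_\Theta w$. ∎

**Lemma B.2.** Under (N), for each $\eta>0$, every $U$ has a $T$-majorant with $\int_\Theta w\le C_\eta T^\eta|U|^{1/d}$.

*Proof.* Put $r=T^{-3}$. Let $\mathcal N$ be the centered maximal operator over cylinders of radius $r$ whose half-length has the form $2^nr\le8d^2S$, with $n\ge0$. It is a maximum of $O(\log T)$ rescaled Nikodym operators, so its $L^d$ norm is at most $C_\eta T^{\eta/d}$. Set $w=C_d\,\mathcal N^d\mathbf 1_U$, using the $d$-fold iterate. Hölder's inequality gives the bound on $\int_\Theta w$.

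Now let $K\ni y$ be as in the definition of a majorant. By John's theorem, $K$ contains an ellipsoid and is contained in its $d$-fold dilate. Let $e_i$ and $s_i$ be the directions and lengths of its semi-axes, so that $r/d\le s_i\le S$. Then $K-y$ lies in the box with half-sides $2ds_i$ along the $e_i$.

Choose admissible half-lengths $\ell_i\in[4d^2s_i,8d^2s_i)$. Let $X_1,\dots,X_d$ be independent and uniform on the corresponding cylinders, centered at $0$ with axes $e_i$. Their sum is a uniform point of $\prod_i[-\ell_i,\ell_i]$ plus an independent vector of norm at most $dr$. Since $2ds_i+dr\le\ell_i$, the density of the sum equals $\prod_i(2\ell_i)^{-1}$ on $K-y$. Therefore
$$\mathcal N^d\mathbf 1_U(y)\ge\mathbb E\,\mathbf 1_U\Big(y+\sum_iX_i\Big)\ge\frac{|U\cap K|}{\prod_i2\ell_i}\ge\frac{|U\cap K|}{C_d|K|}.\qquad∎$$

### B.2 Parts (a) and (b)

Fix $0<\eta<\min(\frac13,\frac\alpha{20})$, and define
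$$\mathcal D_T=\{\theta\in\Theta:\ p_T(\theta,(\tfrac\alpha2-\eta)\log T)\ge2T^{-\eta}\}.$$
By Borel–Cantelli, each point of $E_\alpha$ lies in $\mathcal D_{2^n}$ for infinitely many $n$. Put $\rho=T^{-1/2}$, and let $U$ be the open $\rho$-neighborhood of $\mathcal D_T$ in $\Theta$.

**Every point of $U$ is bad.** Take $\theta\in\mathcal D_T$ and $\theta'\in\Theta$ within distance $\rho$ of it. Under $\mathbb P_\theta$, the process $e^{\Lambda_t(\theta)-\Lambda_t(\theta')}$ is a likelihood ratio martingale. By Ville's inequality, it ever exceeds $T^\eta$ with probability at most $T^{-\eta}$. So the event
$$F=\{\max_{t\le T}\Lambda_t(\theta')>(\tfrac\alpha2-2\eta)\log T\}$$
satisfies $\mathbb P_\theta(F)\ge T^{-\eta}$.

For one observation with natural parameters $z$ and $z'$ at distance at most $\rho$, and $T$ large,
$$\mathbb E_z\Big[\frac{p_z(r)}{p_{z'}(r)}\Big]=\exp\frac{m(2z-z')-2m(z)+m(z')}g\le e^{c_+\rho^2},$$
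where $p_z$ is the response density. Iterating gives $\mathbb E_\theta[d\mathbb P_\theta/d\mathbb P_{\theta'}]\le e^{c_+}$ on $\mathcal F_T$. By Cauchy–Schwarz, $\mathbb P_{\theta'}(F)\ge e^{-c_+}T^{-2\eta}$.

**The volume of $U$.** Apply Lemma B.1 with $v=3\eta\log T$ and $u=(\frac\alpha2-5\eta)\log T-1$. Its left side is at least $e^{-c_+}T^{-2\eta}|U|$, and the term containing $|U|$ on its right is $o(T^{-2\eta})|U|$. Hence, for large $T$,
$$|U|\le CT^{-\alpha/2+8\eta}\int_\Theta w .$$
This gives $|U|\le C\rho^{\chi}$. Taking $w=1$ yields $\chi=\alpha-16\eta$. Under (N), Lemma B.2 yields $\chi=\frac d{d-1}(\alpha-18\eta)$.

**Covering.** A ball of radius $\rho$ centered in $\Theta$ meets $\Theta$ in volume at least $c\rho^d$. A maximal $2\rho$-separated subset of $\mathcal D_T$ therefore has at most $C\rho^{\chi-d}$ points, and balls of radius $2\rho$ around them cover $\mathcal D_T$. For $s>d-\chi$, the sum of $\rho^{s+\chi-d}$ over $T=2^n$ converges. Thus $E_\alpha$ has zero $s$-dimensional Hausdorff measure. Let $\eta\downarrow0$. ∎

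### B.3 Part (c)

**Scales.** Choose $\gamma_i\in[1/i,1]$ so that $\gamma_i=1$ for even $i$ and every point of $[0,1]$ is a subsequential limit. Starting from a large integer $a_1$, set
$$s_i=\Big\lfloor\frac{\log_2i}{3d}\Big\rfloor,\quad a_i'=\lceil a_i/\gamma_i\rceil+3s_i,\quad a_{i+1}=(i+1)a'_i,\quad n_i=4^{a_i+s_i},\quad N_i=4^{a'_i-s_i},$$
with $N_0=0$. Then $n_i\ge4N_{i-1}$, $N_i/n_i\to\infty$, and $\log N_i=o(n_i)$. Define
$$\Gamma_i=2^{-a_i}\mathbb Z^d+[0,2^{-a'_i})^d.$$
This is the set where binary digits $a_i+1,\dots,a'_i$ of every coordinate vanish.

**The policy.** In rounds $N_{i-1}+1,\dots,n_i$, cycle through the standard basis. This ensures $\lambda_{n_i}\ge n_i/(2d)$. Let $\zeta_i$ be a point of $2^{-a_i}\mathbb Z^d\cap\Theta$ nearest to $\hat\theta_{n_i}$.

For $n_i\le t<N_i$, put $G_t=\nabla\mathcal L_t(\zeta_i)$ and $H_t=\nabla^2\mathcal L_t(\zeta_i)$. In the span of the two bottom eigenvectors of $H_t$, pick a unit vector $u_t\perp H_t^{-1}G_t$. Play $x_{t+1}=\ell u_t$, where $\ell\in(0,1]$ solves $\ell^2m''(\ell\langle u_t,\zeta_i\rangle)/g=c_-$. Such an $\ell$ exists by continuity.

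**Lemma B.3.** Let $\theta$ be an interior point of $\Theta$ that lies in $\Gamma_i$ for infinitely many $i$. Along those $i$, for each $\eta>0$,
$$\mathbb P_\theta\big(2\Lambda_{N_i}(\theta)\ge(1-\eta)(d-1)\log(N_i/n_i)\big)\to1 .$$

*Proof.* Write $n=n_i$ and $N=N_i$. Let $\zeta$ be the grid point with $\theta-\zeta\in[0,2^{-a'_i})^d$, which is in $\Theta$ for large $i$. Since $N\|\theta-\zeta\|^2\le d\,4^{-s_i}\to0$,
$$\mathbb E_\theta|\mathcal L_N(\zeta)-\mathcal L_N(\theta)|\le\sqrt{c_+N}\,\|\theta-\zeta\|+\tfrac{c_+}2N\|\theta-\zeta\|^2\to0 .$$
So $\Lambda_N(\theta)-\Lambda_N(\zeta)\to0$ in probability. By Pinsker's inequality, the total variation distance between $\mathbb P_\theta$ and $\mathbb P_\zeta$ on $\mathcal F_N$ also tends to zero. It thus suffices to bound $\Lambda_N(\zeta)$ under $\mathbb P_\zeta$.

*The rounding succeeds.* Strong convexity gives $\|\hat\theta_n-\zeta\|\le\|\nabla\mathcal L_n(\zeta)\|/(c_-\lambda_n)$. Hence $\mathbb P_\zeta(\zeta_i\ne\zeta)\le C4^{a_i}/n\to0$.

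*Noise accumulates.* Let $\epsilon_t=(\mu(\langle x_t,\zeta\rangle)-r_t)/\sqrt{g\,m''(\langle x_t,\zeta\rangle)}$. It has conditional mean $0$, variance $1$, and bounded fourth moment. On $\{\zeta_i=\zeta\}$,
$$H_{t+1}=H_t+c_-u_tu_t^\top,\qquad G_{t+1}=G_t+\sqrt{c_-}\,\epsilon_{t+1}u_t .$$
Put $Q_t=G_t^\top H_t^{-1}G_t$ and $w_t=c_-u_t^\top H_t^{-1}u_t$. Since $u_t\perp H_t^{-1}G_t$, the Sherman–Morrison formula gives
$$Q_{t+1}=Q_t+\epsilon_{t+1}^2\frac{w_t}{1+w_t}.$$
The second smallest eigenvalue of $H_t$ is at most $\operatorname{tr}H_t/(d-1)$, and $\operatorname{tr}H_t\le c_+n+c_-t$. Hence $w_t/(1+w_t)\ge(d-1)/(t+Cn)$, and
$$Q_N\ge(d-1)\sum_{t=n}^{N-1}\frac{\epsilon_{t+1}^2}{t+Cn}.$$
The right side has mean at least $(d-1)\log(N/n)-O(1)$ and variance $O(1/n)$. So, with probability tending to one, $Q_N\ge Q:=(d-1)\log(N/n)-C'$ for a constant $C'$.

*From the score to the likelihood.* Let $\Delta=-\sqrt{Q/Q_N}\,H_N^{-1}G_N$. Then $\|\Delta\|_{H_N}^2=Q$ and $\langle G_N,\Delta\rangle\le-Q$. Also $\|\Delta\|^2\le CQ/n\to0$, so $\zeta+\Delta\in\Theta$ eventually. By (1),
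$$\Lambda_N(\zeta)\ge\mathcal L_N(\zeta)-\mathcal L_N(\zeta+\Delta)\ge Q-(1+o(1))Q/2 .$$
Since $N/n\to\infty$, the lemma follows. ∎

**Dimension.** Put $\gamma=1-\frac\alpha{d-1}$, and choose an infinite index set $\mathcal I$ along which $\gamma_i\to\gamma$. Along $\mathcal I$, we have $a_i/a'_i\to\gamma$ and $\log(N_i/n_i)/\log N_i\to1-\gamma$. Events whose probabilities tend to one occur infinitely often almost surely. So Lemma B.3 shows that $E_\alpha$ contains every interior point lying in $\Gamma_i$ for infinitely many $i\in\mathcal I$.

Fix a dyadic cube in the interior of $\Theta$. Draw a point of it by setting digits $a_i+1,\dots,a'_i$ to zero for all large $i\in\mathcal I$, and choosing the remaining digits by fair coins. Since $a'_{i-1}/a_i\to0$, the free digits have lower density $\gamma$. Every dyadic cube of side $2^{-n}$ thus has probability at most $2^{-dn(\gamma-o(1))}$. The mass distribution principle gives
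$$\dim_HE_\alpha\ge d\gamma=d-\tfrac d{d-1}\alpha.$$

**Category.** Take $\gamma=0$. For each $n$, the union of the interiors of $\Gamma_i$ over $i\in\mathcal I$ with $i\ge n$ is open and dense. Intersect these sets with each other and with the interior of $\Theta$. By Baire's theorem, the result is a dense $G_\delta$ subset of $\Theta$, and it is contained in $E_{d-1}$.

**Failure of tightness.** On each unit lattice cube, the sets $\Gamma_i$ are independent under Lebesgue measure, since they involve disjoint digits. For even $i$, they have measure $2^{-3ds_i}\ge1/i$. By the second Borel–Cantelli lemma, almost every $\theta$ lies in infinitely many of them. Lemma B.3 then gives $\Lambda_{N_i}(\theta)\to\infty$ in $\mathbb P_\theta$-probability along a subsequence. ∎

## Appendix C. Proof of Theorem 5.1 – Regret Bound

The algorithm, together with the rule generating the arm-sets, is a policy. By Theorem 3.2(a), for almost every $\theta_\star$ there is almost surely a $t_0$ with $\theta_\star\in\mathcal C_t$ for all $t\ge t_0$. Fix such a path and a large $T$. All $o(1)$ terms below are uniform over rounds.

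**Regular rounds.** Let $W_t=I+V_{t-1}$. Call $s\le T$ *regular* if $s\ge t_0$ and $\|x_s\|_{W_s^{-1}}\le1/b_T$. The elliptical potential bound
$$\sum_{s\le T}\|x_s\|^2_{W_s^{-1}}\le2\log\det W_{T+1}$$
shows that only $O(b_T^2\log T)$ rounds are irregular. Their total regret is $o(\sqrt T)$.

Let $s$ be regular, $s\le t\le T$, and $\theta\in\mathcal C_t$. By (1), $\|\theta-\theta_\star\|_{W_t}=O(\sqrt{b_T})$, so $|\langle x_s,\theta-\theta_\star\rangle|=O(b_T^{-1/2})$. Writing $\dot\mu_s=\dot\mu(\langle x_s,\theta_\star\rangle)$, we get
$$\dot\mu(\langle x_s,\theta\rangle)=(1+o(1))\dot\mu_s.\tag{4}$$

**Instantaneous regret.** Define
$$\bar H_t=\sqrt{b_T}\,I+\sum_{s<t,\ s\text{ regular}}\frac{\dot\mu_s}gx_sx_s^\top,\qquad w_t=\frac{\dot\mu_t}g\|x_t\|^2_{\bar H_t^{-1}}=o(1).$$
The set $\mathcal C_t$ is convex and contains $\hat\theta_{t-1}$. Taylor's theorem, first-order optimality and (4) give $\|\theta-\hat\theta_{t-1}\|^2_{\bar H_t}\le(2+o(1))b_T$ for all $\theta\in\mathcal C_t$. By optimism and (4), the regret in a regular round $t$ is at most
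$$(1+o(1))\,\dot\mu_t\langle x_t,\theta_t-\theta_\star\rangle\le(1+o(1))\sqrt{8b_T\,g\,\dot\mu_tw_t}.$$

**Summing.** Over regular rounds,
$$\sum w_t=(1+o(1))\sum\log(1+w_t)=(1+o(1))\log\frac{\det\bar H_{T+1}}{\det\bar H_1}\le(1+o(1))\,d\log T .$$
By Cauchy–Schwarz,
$$\mathrm{Reg}(T)\le(1+o(1))\sqrt{8b_T\,g\,d\log T\sum\nolimits_{t\le T}\dot\mu_t}+o(\sqrt T).$$
In particular, $\mathrm{Reg}(T)=o(T)$. On $[-S,S]$ we have $|\dot\mu(z)-\dot\mu(z')|\le C|\mu(z)-\mu(z')|$, and $1/\kappa_\star(T)\ge gc_-$. Therefore
$$\sum_{t\le T}\dot\mu_t\le \frac T{\kappa_\star(T)}+C\,\mathrm{Reg}(T)=(1+o(1))\frac T{\kappa_\star(T)}.$$
Substituting this bound and the value of $b_T$ completes the proof. ∎
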